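\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Max-Strategy Iteration in the Worst Case and under Random Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gawlitza and Seidl showed that max-strategy iteration computes the least solution of
$n$ equations, whose right-hand sides are maxima of monotone and order-concave
operators, in at most $n|\Sigma|$ improvement steps. Here $\Sigma$ is the exponentially
large set of strategies. They conjectured that linearly many steps suffice in practice.
We prove a smoothed form of this conjecture, up to logarithmic factors. Let each of the
$m$ operators be lowered by relative noise of size $\delta$, consisting of a common and
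an individual random term, and assume that the finite values of the iterates stay in
$[-R,R]$. Then, with probability $0.99$, the greedy iteration finds the exact least
solution of the perturbed system in
$O\bigl(\frac{n\log R}{\delta}\log\frac{m\log R}{\delta}\bigr)$ steps. This requires
monotonicity only. For fixed $R\ge2$ and $n\ge\log_2(1/\delta)+2$, the bound is optimal
up to logarithmic factors. Fully independent noise costs a further factor $m$. For
linear programming operators we obtain expected polynomial time under independent
noise, with no assumption on $R$. For unperturbed order-concave operators we give a
worst-case bound that is at most $2|\Sigma|$. With two operators per equation it is
less than $3\cdot2^n$, which is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Template-based static analysis looks for the smallest upper bounds on a given family
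of expressions that are preserved by a program. These bounds form the least solution,
over $\CR=\R\cup\{\pm\infty\}$, of a system
\begin{align}\label{eq:system}
  x_i \;=\; -\infty\;\vee\;\bigvee_{h\in H_i} f_h(x_1,\dots,x_n),
  \qquad i=1,\dots,n .
\end{align}
Here $\vee$ denotes the maximum. The operators $f_h$, which we call
\emph{alternatives}, are monotone. Linear templates lead to alternatives that are
parametrized linear programs. The relaxation of quadratic templates due to Adj\'e,
Gaubert, and Goubault \cite{AGG} leads to parametrized semi-definite programs.

Max-strategy iteration selects one argument of the maximum in each equation, solves
the resulting system, and improves the selection. Let $k_i=|H_i|$. The set $\Sigma$ of
all selections, or \emph{$\vee$-strategies}, has $\prod_i(k_i+1)$ elements. The main
theorem of Gawlitza and Seidl \cite[Theorem~1]{GS} says that, for monotone and
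order-concave alternatives, the method reaches the least solution within $n|\Sigma|$
improvement steps. They saw only linearly many steps in their experiments and
conjectured that this is the behavior on practical inputs.

Smoothed analysis \cite{ST} gives such a conjecture a precise meaning: an adversary
chooses the system, and the algorithm runs on a slight random perturbation of it. The
difficulty in our setting is that the alternatives may be non-linear, expanding, and
discontinuous. The perturbed system may have many solutions, and the least one may jump
under an arbitrarily small change of the data.

\subsection{Main Contribution}

In this article we analyze the algorithm of \cite{GS} without modifying it. We replace
each of the $m=\sum_ik_i$ alternatives $f_h$ by
\begin{align}\label{eq:intro:noise}
  f_h-c_h\,(1+|f_h|),
\end{align}
where $c_h\in[0,\delta]$ is random and $\delta\le\frac14$. We speak of
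\emph{independent noise} if the $c_h$ are independent and uniform on $[0,\delta]$. We
speak of \emph{two-level noise} if $c_h=d_*+d_h$, where the common term $d_*$ and the
individual terms $d_h$ are independent and uniform on $[0,\delta/2]$.

Assume that the algorithm is greedy, that is, always selects a best alternative in
every equation. Assume further that the finite values it produces lie in $[-R,R]$,
where $R\ge2$. Our main result, Theorem~\ref{t:main}, shows that under two-level noise
it computes the exact least solution of the perturbed system in
\begin{align}\label{eq:intro:bound}
  O\Bigl(\frac{n\log R}{\delta}\,\log\frac{m\log R}{\delta}\Bigr)
\end{align}
steps with probability at least $0.99$. This holds for arbitrary monotone alternatives,
on which the unperturbed algorithm need not terminate at all. For order-concave
alternatives, the expected number of steps satisfies \eqref{eq:intro:bound} with
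$|\Sigma|$ in place of $m$. This bound is polynomial, since $\log_2|\Sigma|\le m$. For
independent noise, both bounds are multiplied by $m$.

The proof combines two consequences of monotonicity. First, an iterate at which the
algorithm makes little progress lies above the least solution of a slightly smaller
system, and on average this solution is close to the one we are looking for. Second,
two alternatives of the same equation are rarely almost tied at the least solution.
The first fact bounds the number of steps at each level of precision. The second bounds
the number of levels.

We complement the main result in three ways.
\begin{enumerate}
\item For unperturbed systems, we replace the bound $n|\Sigma|$ by a bound
  $B\le2|\Sigma|$, under a slightly weaker concavity assumption
  (Theorem~\ref{t:worst}). If all $k_i\ge2$, then $B<3\prod_ik_i$. If all $k_i=2$, the
  bound drops from $n3^n$ to $3\cdot2^n-3$.
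\item The last bound is optimal up to a constant factor. For fixed $R$ and
  $n\ge\log_2(1/\delta)+2$, the bound \eqref{eq:intro:bound} is optimal up to
  logarithmic factors. Both lower bounds hold for every improvement rule
  (Theorem~\ref{t:lower}).
\item If the alternatives are linear programs with rational data, no assumption on $R$
  is needed. Under discretized independent noise, the expected running time is
  polynomial in the input length and $1/\delta$ (Theorem~\ref{t:lp}).
\end{enumerate}
The perturbation \eqref{eq:intro:noise} lowers the right-hand sides, whereas
verification needs over-approximations. Section~\ref{s:templates} shows how to obtain
safe invariants by inflating the system first.

\subsection{Related Work}

The closest worst-case bound is that of Gawlitza and Monniaux \cite[Theorem~17]{GM}.
They obtain $|\Sigma|+n$ steps for concave alternatives, provided that no component of
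the least solution is $\infty$. Theorem~\ref{t:worst} is a modest refinement of this
kind of counting, and it allows infinite values. Monniaux and Seidl \cite{MS} recently
gave new ways to evaluate a strategy. Their termination argument again rests on the
finiteness of $\Sigma$. Recent fast algorithms for monotone maps on finite grids, such
as \cite{CGLRY}, return some fixpoint, which need not be the least one.

For games and Markov decision processes, exponential lower bounds for greedy strategy
iteration are due to Friedmann \cite{Fr} and Fearnley \cite{Fe}. Our construction
serves to match our upper bounds, also in the presence of noise. It uses the iterated
tent map, a device familiar from depth separations for neural networks \cite{Te}. The
fact that a greedy step dominates a step of Kleene iteration is classical. Combined
with contraction, it yields polynomial bounds for a fixed discount factor \cite{HMZ}.

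The closest smoothed results are those of Loff and Skomra \cite{LS1,LS2} and of Asadi,
Chatterjee, and Luo \cite{ACL}. They analyze variants of policy iteration for
deterministic discounted and mean-payoff games, whose operators are piecewise affine
and non-expansive. They perturb only the rewards and need no bound on the values, so
our results do not subsume theirs. Like them, we use an isolation argument in the
tradition of Beier and V\"ocking \cite{BV}. Ours has to work without linearity or
continuity. As in \cite{ACL}, we bound the expectation by applying a worst-case bound
on a rare event.

Christ and Yannakakis \cite{CY} prove superpolynomial smoothed lower bounds for greedy
policy iteration on Markov decision processes. Their perturbations keep the transition
probabilities summing to one, whereas \eqref{eq:intro:noise} rescales the
alternatives. We also treat purely additive noise, but there our bound has $R$ in
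place of $\log R$.

\subsection{Structure}

Section~\ref{s:prelim} recalls the algorithm. Section~\ref{s:worst} introduces weakly
morcave operators and proves the worst-case bound. Section~\ref{s:smooth} contains the
smoothed analysis, and Section~\ref{s:lower} the lower bounds. In
Section~\ref{s:appl} we apply the results to linear and semi-definite programming
operators. Section~\ref{s:conc} lists open questions.

\section{Preliminaries}\label{s:prelim}

\paragraph{Vectors.}
The complete lattice $\CR^n$ is ordered component-wise. We write $\vee$ and $\wedge$
for maximum and minimum, $x_i$ or $x(i)$ for the $i$-th component of $x$, and $\one$
for the all-ones vector. The \emph{shape} of $x$ records which components are
$-\infty$, which are finite, and which are $\infty$. Affine combinations of vectors of
equal shape are formed on the finite components and leave the others unchanged. The
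\emph{rank} of $x$ is the number of its finite components plus twice the number of its
components equal to $\infty$. If $x\le y$ have different shapes, then $y$ has the
larger rank.

\paragraph{Systems of Equations.}
A \emph{system} $\E$ has the form \eqref{eq:system}, which is the standard form of
\cite{GS}. The sets $H_i$ are finite, non-empty, and disjoint, their union is $H$, and
every $f_h:\CR^n\to\CR$ is monotone. The right-hand sides define an operator $\sem\E$
on $\CR^n$. A vector $x$ is a \emph{solution}, \emph{pre-solution}, or
\emph{post-solution} if $x=\sem\E x$, $x\le\sem\E x$, or $x\ge\sem\E x$, respectively.
By the theorem of Knaster and Tarski \cite{Ta}, there is a least solution $\mu\sem\E$,
which is also the least post-solution. Likewise, above every pre-solution $\rho$ there
is a least solution $\mu_{\ge\rho}\sem\E$, which is also the least post-solution above
$\rho$.

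\paragraph{Strategies.}
A \emph{$\vee$-strategy} $\sigma$ selects $\sigma(i)\in H_i\cup\{\bot\}$ for every $i$,
where $f_\bot:=-\infty$. The system $\E(\sigma)$ consists of the equations
$x_i=f_{\sigma(i)}(x)$.

\paragraph{The Strategy Improvement Algorithm.}
A \emph{run} of the algorithm of \cite{GS} starts with $\sigma_0=(\bot,\dots,\bot)$
and $\rho_0=(-\infty,\dots,-\infty)$. If $\rho_t$ solves $\E$, it stops. Otherwise it
performs \emph{step $t$}: it chooses a strategy $\sigma_{t+1}\ne\sigma_t$ such that
\begin{align}\label{eq:improve}
  f_{\sigma_{t+1}(i)}(\rho_t)>\rho_t(i)
  \qquad\text{whenever }\sigma_{t+1}(i)\ne\sigma_t(i),
\end{align}
and sets $\rho_{t+1}:=\mu_{\ge\rho_t}\sem{\E(\sigma_{t+1})}$. The number of steps,
possibly infinite, is denoted by $T$. The run is \emph{greedy} if
$\sem{\E(\sigma_{t+1})}\rho_t=\sem\E\rho_t$ for all $t<T$. The following properties
are well known.

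\begin{lemma}\label{l:basic}
Every run satisfies the following:
\begin{enumerate}
\item The $\rho_t$ form a strictly increasing sequence of pre-solutions of $\E$ with
  $\rho_t\le\mu\sem\E$. If $T<\infty$, then $\rho_T=\mu\sem\E$.
\item If $s\le t$ and $\rho_s(i)=\rho_t(i)$, then $\sigma_s(i)=\sigma_t(i)$. In
  particular, $\rho_t(i)=-\infty$ if and only if $\sigma_t(i)=\bot$.
\item At most $2n$ steps change the shape.
\item If the run is greedy, then $\sem\E\rho_t\le\rho_{t+1}$ for all $t<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\rho_t$ solves $\E(\sigma_t)$ and is thus a pre-solution of $\E$. By
\eqref{eq:improve}, it is a pre-solution but not a solution of $\E(\sigma_{t+1})$.
Since $\mu\sem\E$ is a post-solution of every $\E(\sigma)$, statement~1 follows by
induction. Monotonicity gives $\rho_{t+1}\ge\sem{\E(\sigma_{t+1})}\rho_t$. This proves
statement~4. It also shows that a change of strategy at $i$ strictly increases
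component $i$, which proves statement~2. Statement~3 holds because ranks lie between
$0$ and $2n$.
\qed
\end{proof}

\section{Weakly Morcave Operators}\label{s:worst}

\subsection{Definition and Examples}

In \cite{GS}, a monotone $f:\CR^n\to\CR$ is called \emph{morcave} if its restriction
to each shape has two properties. It is concave along every segment between comparable
points at which it is finite, and it never takes the value $\infty$ if it takes a
finite value. We need slightly less.

\begin{definition}[Weakly Morcave Operators]
A monotone $f:\CR^n\to\CR$ is \emph{weakly morcave} if
\[
  (1-\lambda)a+\lambda b\le f\bigl((1-\lambda)x+\lambda y\bigr)
\]
for all $x\le y$ of equal shape, all real numbers $a\le f(x)$ and $b\le f(y)$, and all
$\lambda\in(0,1)$.
\end{definition}

Every morcave operator is weakly morcave. Indeed, if $f(x)=\infty$, the inequality
follows from monotonicity. Otherwise $f(x)$ is finite, hence so is $f(y)$, and it
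follows from concavity.

\begin{example}\label{ex:sdp}
Let $\mathcal A$ and $\mathcal B$ be linear maps on symmetric matrices. The SDP-operator
\[
  x\mapsto\sup\{\mathrm{Tr}(CX)\mid X\succeq0,\ \mathcal A(X)=a,\ \mathcal B(X)\le x\}
\]
is weakly morcave, because a convex combination of feasible matrices is feasible for
the same combination of the bounds. The same argument applies to linear programs. The
weaker notion matters in degenerate cases. The SDP-operator
$x\mapsto\sup\{X_{12}\mid X\succeq0,\ X_{11}\le x\}$ on $2\times2$ matrices has the
value $0$ at $x=0$ and the value $\infty$ for $x>0$. It is therefore not morcave.
\qed
\end{example}

For the rest of this section, all alternatives are weakly morcave.

\subsection{Evaluating $\vee$-Strategies}

Gawlitza and Seidl characterize the iterates as greatest finite pre-solutions by
maintaining a feasibility invariant. We prove the characterization directly, by
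looking at the first moment at which a component reaches its current value.

\begin{lemma}\label{l:greatest}
Let $z$ have the shape of $\rho_t$, and assume that $z_i\le f_{\sigma_t(i)}(z)$
whenever $z_i$ is finite. Then $z\le\rho_t$.
\end{lemma}

\begin{proof}
The vector $z\vee\rho_t$ satisfies the same hypotheses, so we may assume $z\ge\rho_t$.
Suppose that $D:=\{i\mid z_i>\rho_t(i)\}$ is non-empty. All components in $D$ are
finite. Let $s$ be minimal such that $D':=\{i\in D\mid\rho_s(i)=\rho_t(i)\}$ is
non-empty. Then $1\le s\le t$. Put $y:=\rho_t-\lambda(z-\rho_t)$, where $\lambda>0$ is
so small that
\[
  y_i>\rho_{s-1}(i)\ \text{ for }i\in D,
  \qquad
  y_i>\rho_s(i)\ \text{ for }i\in D\setminus D'.
\]
We have $y\le z$ and $\rho_t=(y+\lambda z)/(1+\lambda)$.

We claim that $f_{\sigma_t(i)}(y)\le y_i$ for all $i\in D$. Otherwise there is a real
$a$ with $y_i<a\le f_{\sigma_t(i)}(y)$, and we obtain the contradiction
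\[
  \rho_t(i)=f_{\sigma_t(i)}(\rho_t)\ge\frac{a+\lambda z_i}{1+\lambda}
  >\frac{y_i+\lambda z_i}{1+\lambda}=\rho_t(i).
\]

Now let $q:=\rho_s\wedge y$. It agrees with $y$ on $D'$ and with $\rho_s$ elsewhere,
and $q\ge\rho_{s-1}$. For $i\notin D'$ we have
$f_{\sigma_s(i)}(q)\le f_{\sigma_s(i)}(\rho_s)=q_i$. For $i\in D'$,
Lemma~\ref{l:basic} gives $\sigma_s(i)=\sigma_t(i)$, and hence
$f_{\sigma_s(i)}(q)\le f_{\sigma_t(i)}(y)\le y_i=q_i$. Thus $q$ is a post-solution of
$\E(\sigma_s)$ above $\rho_{s-1}$, which implies $\rho_s\le q$. This is impossible,
because $q_i<\rho_s(i)$ for $i\in D'$.
\qed
\end{proof}

As a consequence, strategies can be evaluated by repeated maximization, much as in
\cite{GS}. Fix $t<T$ and let $\sigma:=\sigma_{t+1}$. For $x\in\CR^n$, let $x^*$ be the
supremum of all vectors $z$ that have the shape of $x$ and satisfy
$z_i\le f_{\sigma(i)}(z)$ in their finite components.

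\begin{lemma}\label{l:eval}
Start with $x:=\sem{\E(\sigma)}\rho_t$ and repeatedly replace $x$ by
$\sem{\E(\sigma)}x^*$. One of the first $n+1$ rounds leaves the shape of $x$
unchanged. In that round, $x^*=\rho_{t+1}$.
\end{lemma}

\begin{proof}
We show that $x$ is always a pre-solution of $\E(\sigma)$, that
$\rho_t\le x\le\rho_{t+1}$, and that $x$ and $\rho_{t+1}$ are $-\infty$ in the same
components. Initially this follows from \eqref{eq:improve} and Lemma~\ref{l:basic}.

Assume that it holds for $x$. Then $x\le x^*$, and $x^*$ is a pre-solution by
monotonicity. Let $z$ occur in the supremum that defines $x^*$. Raise to $\infty$ all
components of $z$ that are $\infty$ in $\rho_{t+1}$. Lemma~\ref{l:greatest} applies to
the resulting vector and gives $z\le\rho_{t+1}$. Hence $x^*\le\rho_{t+1}$, and the
three properties carry over to $\sem{\E(\sigma)}x^*$.

Each change of shape turns a finite component into $\infty$, so there are at most $n$
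changes. If $\sem{\E(\sigma)}x^*$ has the shape of $x$, then it occurs in the supremum
that defines $x^*$. In that case $x^*$ is a solution of $\E(\sigma)$ between $\rho_t$
and $\rho_{t+1}$, and so it equals $\rho_{t+1}$.
\qed
\end{proof}

\subsection{Termination}

Number the variables so that $k_1\ge\dots\ge k_n$. Let $P_j:=k_1\cdots k_j$, with
$P_0:=1$, and let
\begin{align}\label{eq:B}
  B:=1+P_n+2\,(P_1+\dots+P_{n-1}).
\end{align}
All iterates of a given rank $r$ have the same shape. This shape has at most
$\min\{r,2n-r\}$ finite components. By Lemma~\ref{l:greatest}, two of these iterates
coincide if their strategies agree on the finite components, and there $\bot$ is never
selected. Hence at most $P_{\min\{r,2n-r\}}$ iterates have rank $r$. Only $\rho_0$ has
rank $0$. Summing over $r=1,\dots,2n$ gives $T\le B$.

Expanding the product $|\Sigma|=\prod_i(k_i+1)$ shows that $P_0+\dots+P_n\le|\Sigma|$.
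If all $k_i\ge2$, then $P_0+\dots+P_{n-1}<P_n$. We have proved:

\begin{theorem}\label{t:worst}
If all alternatives of $\E$ are weakly morcave, then every run computes $\mu\sem\E$ in
at most $B\le2|\Sigma|$ steps. If all $k_i\ge2$, then $B<3\prod_ik_i$.
\qed
\end{theorem}

\begin{example}\label{ex:infinite}
Monotonicity alone does not ensure termination. Let $a_j:=1-2^{-j}$ for $j\ge0$. For
$e\in\{0,1\}$ and $x<1$, let $f_e(x)$ be the least $a_j\ge x$ with
$j\equiv e\pmod 2$. For $x\ge1$, let $f_e(x):=1$. On the equation
$x=-\infty\vee f_0(x)\vee f_1(x)$, the greedy run visits $a_1,a_2,a_3,\dots$ and never
reaches the least solution $1$.
\qed
\end{example}

\section{Solving Perturbed Systems}\label{s:smooth}

In this section the alternatives are arbitrary monotone operators, unless we say
otherwise.

\subsection{Perturbations}

We treat \emph{additive} ($\kappa=0$) and \emph{relative} ($\kappa=1$) perturbations
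together. Let $w(y):=1+\kappa|y|$. For $a\in[0,\frac12]$ and $y\in\R$, let
\begin{align}\label{eq:Phi}
  \Phi_a(y):=y-a\,w(y)=\min\{(1-\kappa a)y,\ (1+\kappa a)y\}-a,
\end{align}
and let $\Phi_a(\pm\infty):=\pm\infty$. On $\R$, the map $\Phi_a$ is an increasing and
concave bijection. Therefore $\Phi_a\circ f$ is weakly morcave whenever $f$ is.

For $c\in[0,\frac12]^H$, the system $\E_c$ arises from $\E$ by replacing every $f_h$
with $\Phi_{c_h}\circ f_h$. We write $\mu(c):=\mu\sem{\E_c}$. This vector is
non-increasing in $c$.

\begin{definition}[Noise]\label{d:noise}
A real random variable is \emph{$\phi$-spread} if it falls into each interval of length
$\ell$ with probability at most $\phi\ell$. A random vector $c\in[0,\frac14]^H$ is
\emph{$(\phi,\theta)$-noise} if $c_h=d_*+d_h$ for all $h\in H$, where
\begin{enumerate}
\item the variables $d_*$ and $d_h$, $h\in H$, are independent and non-negative,
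\item every $d_h$ is $\phi$-spread, and
\item $d_*$ is $\theta$-spread or $\theta=m\phi$.
\end{enumerate}
\end{definition}

All these variables lie in $[0,\frac14]$, so $\phi,\theta\ge4$. Independent noise of
size $\delta$ has $d_*=0$, $\phi=1/\delta$, and $\theta=m/\delta$. Two-level noise has
$\phi=\theta=2/\delta$.

Monotone functions of $c$ are Lebesgue measurable, and $c$ has a density. Our bounds on
the number of steps are built from such functions and hold for every way of breaking
ties. If ties are broken in a non-measurable way, the probability and the expectation
in Theorem~\ref{t:main} are to be read as outer ones.

We measure values on the scale
\[
  \psi(y):=\frac32\int_0^y\frac{dz}{w(z)},\qquad\psi(\pm\infty):=\pm\infty .
\]
On this scale, a perturbation moves all values by roughly the same amount.

\begin{lemma}\label{l:scale}
For $0\le a\le b\le\frac12$ and real $y\le y'$, we have
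\begin{align}
  b-a&\le\psi(\Phi_a(y))-\psi(\Phi_b(y))\le3(b-a),\label{eq:speed}\\
  0&\le\psi(\Phi_a(y'))-\psi(\Phi_a(y))\le3\,(\psi(y')-\psi(y)).\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Since $|w(\Phi_a(y))-w(y)|\le w(y)/2$, the ratio $w(y)/w(\Phi_a(y))$ lies in
$[\frac23,2]$. The derivative of $\psi(\Phi_a(y))$ with respect to $a$ is $-\frac32$
times this ratio. This gives \eqref{eq:speed}. For $y\ne0$, the derivative with respect
to $y$ is $\Phi_a'(y)\psi'(y)$ times this ratio, and $0<\Phi_a'(y)\le\frac32$. This
gives \eqref{eq:lip}.
\qed
\end{proof}

Fix $R\ge1$. For a run on $\E_c$, let $T_R$ be the number of steps $t$ such that all
finite components of $\rho_t$ and $\rho_{t+1}$ lie in $[-R,R]$. Thus $T_R=T$ if all
finite values of the run lie in this range. The values $\pm\infty$ are always allowed.
Let $I:=[\psi(-R),\psi(R)+2]$. The length of $I$ is
\[
  \Lambda:=\begin{cases}
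    3R+2&\text{if }\kappa=0,\\
    3\ln(1+R)+2&\text{if }\kappa=1.
  \end{cases}
\]
Let $\pi:\CR\to I$ be the truncation to $I$. We use the potential
\[
  \Psi(x):=\sum_{i=1}^n\pi(\psi(x_i)).
\]
It is monotone, and its values lie in an interval of length $n\Lambda$. For
$0<\epsilon\le\frac14$, let
\[
  \Delta_\epsilon:=\Psi(\mu(c))-\Psi(\mu(c+\epsilon\one))\;\ge\;0 .
\]
Although the least solution may jump, this difference is small on average.

\begin{lemma}\label{l:shift}
If $c$ is $(\phi,\theta)$-noise, then
$\Ex[\Delta_\epsilon]\le\epsilon\,\theta n\Lambda$.
\end{lemma}

\begin{proof}
Let $g$ be a non-increasing function of one variable with values in an interval $K$ of
length $n\Lambda$, and let $d$ be $\alpha$-spread. For $v\in K$, any two points $a$
with $g(a+\epsilon)\le v<g(a)$ are less than $\epsilon$ apart. Hence
\begin{align}\label{eq:onedim}
  \Ex[g(d)-g(d+\epsilon)]
  =\int_K\Pr[g(d+\epsilon)\le v<g(d)]\,dv\le\epsilon\,\alpha n\Lambda .
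\end{align}
If $d_*$ is $\theta$-spread, we condition on all $d_h$ and apply \eqref{eq:onedim} to
$\Psi(\mu(c))$ as a function of $d_*$. If $\theta=m\phi$, we pass from $c$ to
$c+\epsilon\one$ one coordinate at a time. When coordinate $h$ is raised, we condition
on all variables except $d_h$ and apply \eqref{eq:onedim} with $\alpha=\phi$. Adding
the $m$ bounds proves the claim.
\qed
\end{proof}

\subsection{The Progress of a Step}

Fix $c\in[0,\frac14]^H$ and a greedy run on $\E_c$. We call step $t$ \emph{regular} if
it is counted by $T_R$ and does not change the shape. By Lemma~\ref{l:basic},
$\rho_t\le\sem{\E_c}\rho_t\le\rho_{t+1}$, so in a regular step these three vectors have
the same shape. The \emph{defect} of a regular step is
\[
  r_t:=\max\bigl\{\psi\bigl((\sem{\E_c}\rho_t)(i)\bigr)-\psi(\rho_t(i))
        \bigm|\rho_t(i)\in\R\bigr\}.
\]
Since $\rho_t$ is not a solution, the defect is well defined and positive.

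\begin{lemma}\label{l:defect}
Let $0<\epsilon\le\frac14$.
\begin{enumerate}
\item Every regular step satisfies $\Psi(\rho_{t+1})-\Psi(\rho_t)\ge r_t$.
\item Every regular step with $r_t\le\epsilon$ satisfies
  $\mu(c+\epsilon\one)\le\rho_t$.
\item At most $2\Delta_\epsilon/\epsilon$ regular steps have a defect in
  $(\epsilon/2,\epsilon]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The finite components of $\rho_t$ and $\rho_{t+1}$ are not affected by the truncation
$\pi$. So statement~1 follows from $\rho_{t+1}\ge\sem{\E_c}\rho_t$.

For statement~2, we show that $\rho_t$ is a post-solution of $\E_{c+\epsilon\one}$. Let
$h\in H_i$ and $y:=f_h(\rho_t)$. We need $\Phi_{c_h+\epsilon}(y)\le\rho_t(i)$. This is
clear if $y=-\infty$ or $\rho_t(i)=\infty$. In the remaining case both numbers are
finite, because $\sem{\E_c}\rho_t$ has the shape of $\rho_t$. Then \eqref{eq:speed}
gives
\[
  \psi(\Phi_{c_h+\epsilon}(y))\le\psi(\Phi_{c_h}(y))-\epsilon
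  \le\psi(\rho_t(i))+r_t-\epsilon\le\psi(\rho_t(i)).
\]

For the steps in statement~3, the intervals $[\Psi(\rho_t),\Psi(\rho_{t+1})]$ have
disjoint interiors and length greater than $\epsilon/2$. By statement~2 and
Lemma~\ref{l:basic}, they lie in $[\Psi(\mu(c+\epsilon\one)),\Psi(\mu(c))]$, which has
length $\Delta_\epsilon$.
\qed
\end{proof}

By Lemmas~\ref{l:shift} and~\ref{l:defect}, the expected number of steps with a defect
in $(\epsilon/2,\epsilon]$ is at most $2\theta n\Lambda$, however small $\epsilon$ is.
It remains to show that very small defects are unlikely to occur at all.

\subsection{Ties}

\begin{definition}[Ties]
Let $0<\eta\le1$ and $x:=\mu(c)$. We say that $c$ has an \emph{$\eta$-tie} if there are
$i$ and distinct $h,h'\in H_i$ such that $\psi(x_i)$, $\psi(f_h(x))$, and
$\psi(f_{h'}(x))$ lie in $I$, and
\begin{align}\label{eq:tie}
  \psi(x_i)-\eta\le\psi\bigl(\Phi_{c_l}(f_l(x))\bigr)\le\psi(x_i)
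  \qquad\text{for }l\in\{h,h'\}.
\end{align}
\end{definition}

This notion refers only to the least solution and not to the run. The next lemma
connects the two.

\begin{lemma}\label{l:small}
Let $0<\epsilon\le\frac14$ and $0<\eta\le1$. If $\Delta_\epsilon\le\eta$ and some
regular step has defect at most $\epsilon$, then $c$ has an $\eta$-tie.
\end{lemma}

\begin{proof}
Let $t$ be such a step, let $i$ be a component at which $r_t$ is attained, and let
$x:=\mu(c)$. Put $h:=\sigma_t(i)$ and $h':=\sigma_{t+1}(i)$. Since $\rho_t(i)$ is
finite and $r_t>0$, these are distinct elements of $H_i$. For $l\in\{h,h'\}$ we have
\begin{align}\label{eq:sandwich}
  \rho_t(i)\le\Phi_{c_l}(f_l(\rho_t))\le\Phi_{c_l}(f_l(x))\le x_i .
\end{align}
By Lemma~\ref{l:defect}, $\mu(c+\epsilon\one)\le\rho_t\le x$. Therefore
\[
  \pi(\psi(x_i))-\psi(\rho_t(i))\le\Psi(x)-\Psi(\rho_t)\le\Delta_\epsilon\le\eta .
\]
In particular $\pi(\psi(x_i))\le\psi(R)+1$, which is below the right end of $I$. As
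$x_i\ge-R$, no truncation takes place, and
$\psi(x_i)\le\psi(\rho_t(i))+\eta\le\psi(R)+1$. Together with \eqref{eq:sandwich}, this
proves \eqref{eq:tie} and shows that $f_l(x)$ is finite and at least $-R$. Finally,
\eqref{eq:speed} with $a=0$ gives
$\psi(f_l(x))\le\psi(x_i)+3c_l\le\psi(R)+\frac74$. So all three numbers lie in $I$.
\qed
\end{proof}

To bound the probability of a tie, we vary $c_h$ and $c_{h'}$ simultaneously. Both
enter the same equation, so the least solution moves along a single chain. This
confines the pairs $(c_h,c_{h'})$ that produce a tie to a set of small area.

\begin{lemma}\label{l:tie}
If $c$ is $(\phi,\theta)$-noise, then it has an $\eta$-tie with probability at most
$75\,m^2\phi^2\Lambda\,\eta$.
\end{lemma}

\begin{proof}
Fix $i$ and distinct $h,h'\in H_i$, and condition on all noise variables except $d_h$
and $d_{h'}$. Then $c_h$ and $c_{h'}$ are independent and $\phi$-spread.

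For $z\in\CR$, let $\nu(z)$ be the least solution of the system obtained from $\E_c$ by
replacing its $i$-th equation with $x_i=z$. The map $\nu$ is monotone and does not
depend on $c_h$ or $c_{h'}$. We claim that $\mu(c)=\nu(z)$ for $z:=\mu(c)_i$. Indeed,
$\mu(c)$ solves the modified system, so $\nu(z)\le\mu(c)$. The $i$-th right-hand side
of $\E_c$ is therefore at most $z$ at $\nu(z)$. Hence $\nu(z)$ is a post-solution of
$\E_c$, and $\mu(c)\le\nu(z)$.

Split $I$ into $q:=\lceil\Lambda/\eta\rceil\le2\Lambda/\eta$ disjoint intervals of
length at most $\eta$. This splits $I^3$ into $q^3$ cells. The map
\[
  \Gamma(z):=\bigl(\psi(z),\ \psi(f_h(\nu(z))),\ \psi(f_{h'}(\nu(z)))\bigr)
\]
is non-decreasing in all three components. The cells it meets thus form a chain in
$\{1,\dots,q\}^3$, and there are at most $3q$ of them.

Suppose that $i,h,h'$ form an $\eta$-tie at $x=\mu(c)$. Then
$\Gamma(x_i)=(\psi(x_i),\allowbreak\psi(f_h(x)),\allowbreak\psi(f_{h'}(x)))$ lies in
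one of these cells. Let $(\alpha,\beta,\beta')$ be its lower corner. By \eqref{eq:tie},
$\psi(\Phi_{c_h}(f_h(x)))$ lies in $[\alpha-\eta,\alpha+\eta]$. Since
$\beta\le\psi(f_h(x))\le\beta+\eta$, inequality \eqref{eq:lip} yields
\[
  \alpha-4\eta\le\psi\bigl(\Phi_{c_h}(\psi^{-1}(\beta))\bigr)\le\alpha+\eta .
\]
By \eqref{eq:speed}, this confines $c_h$ to an interval of length $5\eta$ that depends
only on the cell. The same holds for $c_{h'}$. The probability that $i,h,h'$ form a tie
is therefore at most $3q\,(5\eta\phi)^2\le150\,\phi^2\Lambda\eta$. There are at most
$m^2/2$ pairs $\{h,h'\}$.
\qed
\end{proof}

\subsection{Termination}

Let $c$ be $(\phi,\theta)$-noise and let $p\in(0,1)$. We set
\begin{align}\label{eq:JM}
  J(p):=\Bigl\lceil\log_2\frac{300\,n\,m^2\phi^2\Lambda^2}{p^2}\Bigr\rceil,
  \qquad
  M(p):=2n+(2J(p)+1)\,\theta n\Lambda .
\end{align}
We write $J:=J(p)$, $\epsilon_j:=2^{-j}/\theta\le\frac14$ for $j=0,\dots,J$, and
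$\eta:=p/(150\,m^2\phi^2\Lambda)\le1$.

Call $c$ \emph{bad} if it has an $\eta$-tie or if $\Delta_{\epsilon_J}>\eta$. By
Lemma~\ref{l:tie}, the first event has probability at most $p/2$. By
Lemma~\ref{l:shift} and Markov's inequality, the second has probability at most
$2^{-J}n\Lambda/\eta\le p/2$. So $c$ is bad with probability at most $p$.

Assume that $c$ is not bad. By Lemma~\ref{l:small}, every regular step has a defect
greater than $\epsilon_J$. By Lemma~\ref{l:defect}, at most
$n\Lambda/\epsilon_0=\theta n\Lambda$ regular steps have a defect greater than
$\epsilon_0$, and at most $2\Delta_{\epsilon_j}/\epsilon_j$ have a defect in
$(\epsilon_{j+1},\epsilon_j]$. At most $2n$ steps change the shape. Hence
\[
  T_R\le Z:=2n+\theta n\Lambda+\sum_{j=0}^{J-1}\frac{2\Delta_{\epsilon_j}}{\epsilon_j}.
\]
The non-negative variable $Z$ is defined for all $c$, and Lemma~\ref{l:shift} gives
$\Ex[Z]\le M(p)$. By Markov's inequality, $Z$ exceeds $M(p)/p$ with probability at
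most $p$.

If the alternatives of $\E$ are weakly morcave, then so are those of $\E_c$.
Theorem~\ref{t:worst} then gives $T_R\le B$ for bad $c$ as well, so that
$\Ex[T_R]\le M(p)+pB$. Here we choose $p=1/B$. This proves our main theorem:

\begin{theorem}\label{t:main}
Let $\E$ be a system with $n$ variables and $m$ monotone alternatives, let $c$ be
$(\phi,\theta)$-noise, and let $R\ge1$. Let $B$ and $M$ be as in \eqref{eq:B} and
\eqref{eq:JM}. A greedy run on $\E_c$ satisfies the following:
\begin{enumerate}
\item $\Pr[T_R>M(p)/p]\le2p$ for every $p\in(0,1)$.
\item If all alternatives are weakly morcave, then $\Ex[T_R]\le M(1/B)+1$.
\end{enumerate}
In particular, for two-level noise of size $\delta$, we have
\[
  T_R=O\Bigl(\frac{n\Lambda}{\delta}\log\frac{m\Lambda}{\delta}\Bigr)
\]
with probability at least $0.99$. For weakly morcave alternatives, we also have
\[
  \Ex[T_R]=O\Bigl(\frac{n\Lambda}{\delta}\log\frac{|\Sigma|\Lambda}{\delta}\Bigr).
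\]
For independent noise of size $\delta$, both bounds hold with an additional factor $m$.
If the finite values of the run always lie in $[-R,R]$, then these are bounds on the
total number of steps needed to compute $\mu\sem{\E_c}$.
\qed
\end{theorem}

\begin{remark}\label{r:resolution}
Apart from $\phi,\theta\ge4$, the proof uses the spread property only for intervals of
length $\epsilon_j$ and $5\eta$, and $5\eta\ge\epsilon_J$. For a given $p$, it therefore
applies to finitely supported noise that has this property for all lengths
$\ell\ge2^{-J(p)}/\theta$.
\qed
\end{remark}

\begin{example}
After any perturbation of the equation in Example~\ref{ex:infinite}, the finite values
of the run lie in $[-1,1]$. Theorem~\ref{t:main} shows that the greedy run now
terminates with probability one.
\qed
\end{example}

\section{Lower Bounds}\label{s:lower}

We now construct systems on which no strategy makes much progress. Let $N,G\ge1$ be
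integers, and let $\delta\ge0$ satisfy $(N+1)\delta\le\frac18$. We set
\[
  \lambda:=2\delta,\qquad\gamma:=2^{-N}+(N+1)\lambda,\qquad b_j:=2^{-j-1}.
\]
The system $\E$ consists of $G$ blocks. Each block has its own variables
$z,u_1,\dots,u_N$. As abbreviations, we use the expressions
\[
  u_0:=2z-\tfrac12,\qquad v_0:=\tfrac12,\qquad
  v_j:=(u_{j-1}\wedge v_{j-1})+b_j\quad(1\le j\le N).
\]
The equations of a block are
\begin{align*}
  u_j&=-\infty\vee(u_{j-1}-b_j)\vee(v_{j-1}-b_j)\qquad(1\le j\le N),\\
  z&=-\infty\vee\mathit{start}\vee\mathit{loop},
\end{align*}
where $\mathit{loop}:=1\wedge(u_N+\gamma)\wedge(v_N+\gamma)$. In the first block,
$\mathit{start}$ is the constant $\lambda$. In every later block, it is $\lambda$ if the
variable $z$ of the preceding block is at least $\frac12$, and $-\infty$ otherwise.
Every equation has two alternatives, and all alternatives are morcave.

Fix $\kappa\in\{0,1\}$ and an arbitrary $c\in[0,\delta]^H$.

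\begin{lemma}\label{l:reach}
The least solution of $\E_c$ satisfies $z\ge\frac12$ in every block.
\end{lemma}

\begin{proof}
We use that $\Phi_a(y')\ge y-\lambda$ whenever $a\le\delta$, $y'\ge y$, and $|y|\le1$.
By induction on the blocks, $\mathit{start}$ has the value $\lambda$, so $z\ge0$.
Suppose that $z<\frac12$. Let $e_0:=z-\frac12$ and $e_j:=|e_{j-1}|-b_j$. Then
$|e_j|\le b_j$ for all $j$. We claim that
\[
  u_j\ge z+e_j-j\lambda\qquad\text{and}\qquad v_j\ge z-e_j-j\lambda .
\]
For $j=0$, equality holds. Assume the claim for $j-1$. Then
$u_{j-1}\wedge v_{j-1}\ge z-|e_{j-1}|-(j-1)\lambda$, which gives the bound on $v_j$.
Moreover, one of the two unperturbed alternatives of $u_j$ has a value of at least
$z+e_j-(j-1)\lambda\in[-1,1]$. This gives the bound on $u_j$.

It follows that
$\mathit{loop}\ge\min\{1,\ z-b_N-N\lambda+\gamma\}=z+b_N+\lambda\in[0,1]$. Hence
$z\ge z+b_N$, a contradiction.
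\qed
\end{proof}

\begin{lemma}\label{l:slow}
Every run on $\E_c$ has at least $G/(4\gamma)$ steps. All its finite values lie in
$[-2,2]$.
\end{lemma}

\begin{proof}
Fix a block and a strategy $\sigma$ that selects $\mathit{loop}$ in this block. We
claim that, for each $j$, every pre-solution of $\E_c(\sigma)$ with finite $z$
satisfies
\[
  (u_j,v_j)\le(2z-a_j,\ a_j)\qquad\text{or}\qquad(u_j,v_j)\le(a_j,\ 2z-a_j),
\]
where the number $a_j$ and the case that applies depend only on $\sigma$. This holds
for $j=0$ with $a_0=\frac12$. In the inductive step, $u_j+b_j$ is at most the one of
$u_{j-1},v_{j-1}$ that $\sigma$ selects (either one if it selects $\bot$), and
$v_j-b_j$ is at most the other one. So we can take $a_j=a_{j-1}\pm b_j$. The inequality
$z\le\mathit{loop}$ now gives $z\le2z-a_N+\gamma$ and $z\le a_N+\gamma$, that is,
\begin{align}\label{eq:window}
  |z-a_N|\le\gamma .
\end{align}

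Now consider a run. We always have $z\le1$. While $z=-\infty$, we have
$v_N=-\infty$, and \eqref{eq:improve} forbids a switch to $\mathit{loop}$. So $z$ first
becomes finite through $\mathit{start}$, with a value in $[0,\lambda]$. In a later
block, this happens strictly after the preceding block has reached $z\ge\frac12$.

A step that selects $\mathit{start}$ ends with $z\le\lambda\le2\gamma$. If
$\sigma_{t+1}$ selects $\mathit{loop}$, then $\rho_t$ and $\rho_{t+1}$ are both
pre-solutions of $\E_c(\sigma_{t+1})$ with finite $z$. By \eqref{eq:window}, $z$ grows
by at most $2\gamma$. Thus $\max\{z,0\}$ grows by at most $2\gamma$ in every step. By
Lemma~\ref{l:reach}, it has to grow from $0$ to at least $\frac12$ in each of the $G$
blocks, one after the other. This proves the bound on the number of steps.

If $z$ is finite, then $z\in[0,1]$ and $u_0\in[-\frac12,\frac32]$. By induction,
$v_j\le1$ and $u_j\le\frac32$. On $[-2,2]$, a perturbation lowers a value by at most
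$3\delta$. Since $\rho_t$ solves $\E_c(\sigma_t)$, a second induction shows that finite
values of $u_j$ and $v_j$ are at least $-\frac12-(b_1+\dots+b_j)-3j\delta>-2$.
\qed
\end{proof}

We make two choices of parameters. The first is $\delta=0$, $G=1$, and $N=n-1$. The
second is $0<\delta\le\frac1{64}$, $N=\lceil\log_2(1/\delta)\rceil$, and
$G=\lfloor n/(N+1)\rfloor$, where $n\ge N+1$. Then $(N+1)\delta\le\frac18$,
$\gamma\le(2N+3)\delta$, and $G\ge n/(2N+2)$. We add equations $x=-\infty\vee0\vee0$
until there are $n$ variables. Lemma~\ref{l:slow} now gives:

\begin{theorem}\label{t:lower}
There are systems with $n$ variables and two morcave alternatives per equation that
have the following properties:
\begin{enumerate}
\item For every $n\ge2$, there is such a system on which every run has at least
  $2^{n-3}$ steps. Here $B=3\cdot2^n-3$.
\item For every $\delta\in(0,\frac1{64}]$ and every $n\ge N+1$, where
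  $N=\lceil\log_2(1/\delta)\rceil$, there is such a system $\E$ for which every run on
  every $\E_c$, $c\in[0,\delta]^H$, keeps its finite values in $[-2,2]$ and has at
  least
  \[
    \frac{n}{8(N+1)(2N+3)\,\delta}
    =\Omega\Bigl(\frac{n}{\delta\log^2(1/\delta)}\Bigr)
  \]
  steps.\qed
\end{enumerate}
\end{theorem}

For the systems in statement~2 and two-level noise, Theorem~\ref{t:main} gives
$O(\frac n\delta\log\frac n\delta)$ steps with probability $0.99$. So neither the factor
$n$ nor the factor $1/\delta$ in that bound can be improved by more than logarithmic
terms.

\section{Linear and Semi-Definite Programs as Alternatives}\label{s:appl}

In this section we use relative perturbations, that is, $\kappa=1$.

\subsection{Linear Programs}

Following \cite{GS}, we speak of \emph{$\vee$-LP-equations} if every alternative has
the form $f_h(x)=\sup\{a^\top y\mid Ay\le b(x)\}$. Here $A$ and $a$ are rational, and
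each component of $b(x)$ is a variable or a rational constant. By \eqref{eq:Phi},
\[
  \Phi_{c_h}(f_h(x))
  =\sup\{y_0\mid Ay\le b(x),\ y_0\le(1\pm c_h)\,a^\top y-c_h\},
\]
where the last constraint is imposed for both signs. So $\E_c$ again consists of
$\vee$-LP-equations if $c$ is rational.

For real $z_i$, the condition $z_i\le f_h(z)$ holds if and only if some $y$ satisfies
$Ay\le b(z)$ and $z_i\le a^\top y$. The vector $x^*$ in Lemma~\ref{l:eval} is therefore
obtained from at most $n$ linear programs, whose coefficients are taken from the system
alone. Consequently, the finite components of all iterates have an encoding length that
is polynomial in that of the system, and a greedy step takes polynomial time.

\begin{theorem}\label{t:lp}
There is an integer constant $C$ with the following property. Let $\E$ be a system of
$\vee$-LP-equations of encoding length $L$, let $\delta\le\frac14$ be the reciprocal of
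a positive integer, and let $\beta:=C\,(L+\lceil\log_2(1/\delta)\rceil)$. Draw the
$c_h$ independently and uniformly from $\{j\delta2^{-\beta}\mid0\le j<2^\beta\}$. Then
the greedy algorithm computes $\mu\sem{\E_c}$ exactly, in expected time polynomial in
$L$ and $1/\delta$.
\end{theorem}

\begin{proof}
The encoding length of $\E_c$ is polynomial in $\beta$. So there is an $R$ with
$\Lambda\le\beta^{O(1)}$ such that $T_R=T$ for all $c$. An interval of length
$\ell\ge\delta2^{-\beta}$ contains $c_h$ with probability at most
$\ell/\delta+2^{-\beta}\le2\ell/\delta$. We set $\phi:=2/\delta$ and $\theta:=m\phi$.
Since $B\le2^{m+1}$ and $m\le L$, we have
\[
  J(1/B)+\log_2\theta=O\bigl(L+\log(1/\delta)+\log\beta\bigr),
\]
with an implied constant that does not depend on $C$. This is at most $\beta$ if $C$ is
large enough. By Remark~\ref{r:resolution}, Theorem~\ref{t:main} applies and gives
$\Ex[T]\le M(1/B)+1$, which is polynomial in $L$ and $1/\delta$.
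\qed
\end{proof}

\subsection{Safe Invariants for Quadratic Templates}\label{s:templates}

Consider a program with affine assignments and quadratic guards, a set $V$ of control
points, a non-empty set $E$ of edges, and a set $P$ of quadratic templates. We assume
that every control point except the start has an incoming edge. Gawlitza and Seidl
\cite[Section~6]{GS} construct a system $\E$ whose least solution is the relaxed
abstract semantics and whose post-solutions are inductive invariants. It has $|V||P|$
variables and at most $(|E|+1)|P|$ alternatives. These are constants and SDP-operators,
so they are weakly morcave by Example~\ref{ex:sdp}.

Let $\E^+$ arise from $\E$ by replacing each alternative $f$ with the two alternatives
$(1+2\delta)f+2\delta$ and $(1-2\delta)f+2\delta$. If $f$ has a finite value $y$, the
larger of the two has the value $y'=y+2\delta w(y)$. Since $w(y')\le2w(y)$, we have
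$y\le\Phi_a(y')\le y'$ for all $a\in[0,\delta]$. Infinite values are unchanged. Hence
$\sem\E\le\sem{\E^+_c}\le\sem{\E^+}$ whenever all components of $c$ lie in
$[0,\delta]$. In particular, $\mu\sem{\E^+_c}$ is a post-solution of $\E$.
Theorems~\ref{t:worst} and~\ref{t:main} yield:

\begin{corollary}
Let $c$ be two-level noise of size $\delta\le\frac14$. The greedy algorithm on $\E^+_c$
always returns an inductive invariant between $\mu\sem\E$ and $\mu\sem{\E^+}$. If its
finite values always lie in $[-R,R]$, where $R\ge2$, then with probability at least
$0.99$ it performs
\[
  O\Bigl(\frac{|V||P|\log R}{\delta}\,\log\frac{|E||P|\log R}{\delta}\Bigr)
\]
improvement steps.
\qed
\end{corollary}

\section{Conclusion}\label{s:conc}

We have shown that long runs of greedy max-strategy iteration are unstable. If the
finite values have polynomially many digits before the binary point, then relative
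noise of inverse polynomial size makes the number of steps polynomial with probability
$0.99$, and for weakly morcave alternatives also in expectation. For two-level noise of
fixed size and a fixed range, the number of steps is nearly linear in the number of
variables with probability $0.99$. No improvement rule does substantially better on all
systems.

Three questions remain. We do not know whether the additional factor $m$ is necessary
for independent noise. Our bound on the expectation contains the factor $\log|\Sigma|$,
so it is not nearly linear, and this factor might be avoidable. Finally, semi-definite
programs can have doubly exponential optimal values. For them, a polynomial bound
without an assumption on $R$ would need a further idea.

\end{document}
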